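\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sq}[2]{\|#1\|^2_{#2}}
\newcommand{\tp}{^\intercal}
\newcommand{\geps}{\mathbf g^\ast_\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Near-Optimality in Linear Quadratic Leader-Follower Networks:
A Short Proof with the Exact Finite-Horizon Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for a theorem of Baharloo, Arabneydi and Aghdam on finite-horizon linear quadratic teams with one leader and $n$ homogeneous followers. The theorem states that a strategy in which no follower reveals its state is within $\mathcal O(1/n)$ of the optimal cost. It requires the usual definiteness of the weights, independent zero-mean noises, i.i.d.\ initial states and noises for the followers, finite second moments, and model data that do not depend on $n$. The original argument compares the trajectories of two closed-loop networks. Here, squares are completed along the trajectory of the decentralized network alone. All the squares vanish except one per time step, and that one involves only the error in predicting the average state of the followers. The loss is therefore exactly $C/n$, with an explicit $C\geq 0$. The proof includes the optimality of the centralized benchmark and uses no outside result. It also avoids a step of the original argument that can fail when the followers influence the dynamics of the leader. Two numerical examples show this failure and the role of the hypotheses.
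\end{abstract}

\section{Introduction}
In a large leader-follower network, it is easy to broadcast the state of the leader and expensive to gather the states of the followers. This matters even for linear dynamics and quadratic cost, because the optimal controller feeds back the average state of the followers, known as the mean-field~\cite{ABA18}. A natural remedy is to feed back a prediction of this average. The main theorem of Baharloo, Arabneydi and Aghdam~\cite[Theorem~2]{BAA18} asserts that, for $n$ followers and under the assumptions recalled below, the resulting loss is $\mathcal O(1/n)$.

Two lines of work bear on this theorem: (i) estimates of the loss caused by decentralization, and (ii) completion of squares. In the first line, the proof in~\cite{BAA18} follows the approach of Arabneydi and Mahajan~\cite{AM16}, in which the optimal and the decentralized networks are driven by the same noise and their costs are subtracted. Relative errors of this kind are also used in~\cite{AA19}, and the minmax extension~\cite{BAA20} refers back to~\cite{BAA18} for its convergence proof. In continuous time, Huang and Nguyen~\cite{HN19} prove asymptotic optimality in the presence of a major player, and Huang and Yang~\cite[Theorem~5.1]{HY21} obtain a loss of $\mathcal O(1/n)$ per agent in a leaderless model.

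In the second line, it is classical that a linear quadratic cost equals its optimal value plus a sum of squared control errors~\cite[Ch.~8]{Astrom70}. The technique is used for mean-field-type problems in~\cite{ELN13,DT18}, and related cost-difference formulas underlie the analysis of policy gradient methods~\cite{FGKM18,CL26}. The closest use that we know is by Afshari and Mahajan~\cite[Lemmas~6--10]{AfM20}. They complete squares for a major agent and several minor agents, and split off the part of the cost due to estimation errors. In their model, a minor agent affects the dynamics of no other agent, and the aim is to find the optimal decentralized strategy.

This paper proves the theorem of~\cite{BAA18} by the second method, in the mean and deviation coordinates of~\cite{AM15}. Neither tool is new, and the strategy is that of~\cite{BAA18}. The simplification comes from evaluating the squares along the \emph{suboptimal} trajectory, so that the optimal trajectory never has to be tracked.

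Section~\ref{sec:problem} recalls the model and explains what the new argument removes. The proof is given in Section~\ref{sec:main}. Section~\ref{sec:examples} contains two examples, on which the proof does not depend, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
Write $\mathbb N_k:=\{1,\ldots,k\}$ and $x_{1:t}:=(x_1,\ldots,x_t)$. For a symmetric matrix $M$, not necessarily definite, let $\sq{a}{M}:=a\tp Ma$. Given a vector $a^0$ for the leader and vectors $a^1,\ldots,a^n$ for the followers, define
\[
\bar a:=\frac1n\sum_{i=1}^n a^i,\qquad
\breve a^i:=a^i-\bar a,\qquad
\mathbf a:=\begin{bmatrix}a^0\\ \bar a\end{bmatrix}.
\]
This notation is applied to states, actions and noises.

\subsection{Dynamics}
Agent $0$ is the leader and agents $i\in\mathbb N_n$ are the followers. Agent $i$ has state $x^i_t\in\mathbb R^{d_x}$, action $u^i_t\in\mathbb R^{d_u}$ and noise $w^i_t\in\mathbb R^{d_x}$. For a fixed horizon $T$ and $t\in\mathbb N_T$,
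\begin{align}
x^0_{t+1}&=A^0_tx^0_t+B^0_tu^0_t+D^0_t\bar x_t+w^0_t,\label{eq:leader}\\
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+D_t\bar x_t+E_tx^0_t+w^i_t,
\quad i\in\mathbb N_n.\label{eq:follower}
\end{align}
All initial states and noises are mutually independent and have finite second moments, and all noises have zero mean.

\subsection{Information structure}
A strategy $\mathbf g$ is called \emph{causal} if every action at time $t$ is a measurable function of the states of all agents up to time $t$. It is called \emph{decentralized} if it has the form
\begin{equation}\label{eq:info}
u^0_t=g^0_t(x^0_{1:t}),\qquad u^i_t=g^i_t(x^i_t,x^0_{1:t}),\quad i\in\mathbb N_n.
\end{equation}
Its cost is $J_T(\mathbf g):=\E\sum_{t=1}^Tc_t$, where the weights are symmetric and
\begin{align}
c_t:={}&\sq{x^0_t}{Q^0_t}+\sq{\bar x_t-x^0_t}{F_t}+\sq{u^0_t}{R^0_t}\nonumber\\
&+\frac1n\sum_{i=1}^n\Big(\sq{x^i_t}{Q_t}+\sq{x^i_t-x^0_t}{P_t}+\sq{u^i_t}{R_t}\Big)\nonumber\\
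&+\frac1{2n^2}\sum_{i=1}^n\sum_{j=1}^n\sq{x^i_t-x^j_t}{H_t}.\label{eq:cost}
\end{align}
Let $J^\ast_T$ be the infimum of $J_T$ over all causal strategies.

\begin{Problem}\label{problem}
Find a decentralized strategy $\geps$ and numbers $\varepsilon(n)\to0$ such that $J_T(\geps)\leq J_T(\mathbf g)+\varepsilon(n)$ for every causal strategy $\mathbf g$.
\end{Problem}

\begin{Remark}
In~\cite{BAA18}, control laws are written as functions of current states, but the strategy proposed there also stores a vector computed from past states of the leader. The form~\eqref{eq:info} makes this memory explicit. Every competing strategy allowed in~\cite{BAA18} is causal, and so is covered by Problem~\ref{problem}.
\end{Remark}

\subsection{Main challenges and contributions}
The mean-field fluctuates on the scale $1/\sqrt n$. When two costs are subtracted, cross terms that are linear in this fluctuation appear, and they must be controlled to reach the rate $1/n$. For this purpose,~\cite{BAA18} imports the optimal strategy from earlier work, derives the joint dynamics of three error processes, matches the deviations of the two networks by induction, and expands the cost difference into nine terms. Three cross terms are discarded, and the rest is evaluated by a $3d_x\times3d_x$ Lyapunov equation whose weight is in general indefinite.

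The proof below uses one network and one error process of dimension $d_x$. The loss is a sum of squares from the start, so these cross terms never arise. The same identity proves the optimality result that~\cite{BAA18} imports. Avoiding the cross terms also closes a gap, since they need not vanish when $D^0_t\neq0$; see Example~1.

\section{Main Results}\label{sec:main}
Let $\breve Q_t:=Q_t+P_t+H_t$, $\bar B_t:=\diag(B^0_t,B_t)$, $\bar R_t:=\diag(R^0_t,R_t)$, and
\begin{align*}
\bar A_t&:=\begin{bmatrix}A^0_t&D^0_t\\E_t&A_t+D_t\end{bmatrix},\\
\bar Q_t&:=\begin{bmatrix}Q^0_t+P_t+F_t&-P_t-F_t\\-P_t-F_t&Q_t+P_t+F_t\end{bmatrix}.
\end{align*}

\begin{Assumption}\label{as:definite}
For all $t\in\mathbb N_T$, we have $\breve Q_t\succeq0$, $\bar Q_t\succeq0$, $R_t\succ0$ and $R^0_t\succ0$.
\end{Assumption}

For data $(\mathsf A_t,\mathsf B_t,\mathsf Q_t,\mathsf R_t)$ with $\mathsf Q_t\succeq0$ and $\mathsf R_t\succ0$, the Riccati recursion is $M_{T+1}:=0$ and
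\begin{align*}
\Lambda_t&:=\mathsf R_t+\mathsf B_t\tp M_{t+1}\mathsf B_t,\qquad
L_t:=-\Lambda_t^{-1}\mathsf B_t\tp M_{t+1}\mathsf A_t,\\
M_t&:=\mathsf Q_t+\mathsf A_t\tp M_{t+1}\mathsf A_t-L_t\tp\Lambda_tL_t.
\end{align*}
Expanding both sides shows that, for all vectors $x$ and $u$,
\begin{multline}\label{eq:square}
\sq{x}{\mathsf Q_t}+\sq{u}{\mathsf R_t}+\sq{\mathsf A_tx+\mathsf B_tu}{M_{t+1}}\\
=\sq{x}{M_t}+\sq{u-L_tx}{\Lambda_t}.
\end{multline}
The recursion is well defined: $M_{t+1}\succeq0$ gives $\Lambda_t\succ0$, and then~\eqref{eq:square} with $u=L_tx$ gives $M_t\succeq0$.

Let $\breve\Lambda_t,\breve L_t$ come from the data $(A_t,B_t,\breve Q_t,R_t)$, and let $\bar\Lambda_t,\bar L_t$ come from $(\bar A_t,\bar B_t,\bar Q_t,\bar R_t)$. These are the two Riccati equations of~\cite{BAA18}. Denote the $d_u\times d_x$ blocks of $\bar L_t$ by $\bar L^{j,k}_t$, $j,k\in\{1,2\}$. The mean-field sharing strategy of~\cite{ABA18} is
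\begin{equation}\label{eq:optimal}
\begin{aligned}
u^0_t&=\bar L^{1,1}_tx^0_t+\bar L^{1,2}_t\bar x_t,\\
u^i_t&=\breve L_tx^i_t+\bar L^{2,1}_tx^0_t+(\bar L^{2,2}_t-\breve L_t)\bar x_t,
\quad i\in\mathbb N_n.
\end{aligned}
\end{equation}

\subsection{Solution of Problem~\ref{problem}}
\begin{Assumption}\label{as:iid}
The followers have i.i.d.\ initial states, with mean $\mu_x$ and covariance $\Sigma_x$, and i.i.d.\ noises, with covariance $\Sigma_w$.
\end{Assumption}

\begin{Assumption}\label{as:fixed}
The matrices in~\eqref{eq:leader}, \eqref{eq:follower} and~\eqref{eq:cost}, as well as $\Sigma_x$ and $\Sigma_w$, are the same for all $n$.
\end{Assumption}

\begin{Remark}
These are the assumptions of~\cite{BAA18}, with two tacit points spelled out. That paper does not state the moment conditions for the leader, and it leaves $P_t$ and $H_t$ out of the list in its Assumption~3. Its proof uses both. Finite second moments keep the costs finite, and Section~\ref{sec:examples} shows that the theorem fails if the noise of the leader may have nonzero mean, or if $P_t$ or $H_t$ may vary with $n$.
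\end{Remark}

The strategy $\geps$ of~\cite{BAA18} puts a prediction $z_t$ in the place of $\bar x_t$ in~\eqref{eq:optimal}:
\begin{equation}\label{eq:strategy}
\begin{aligned}
u^0_t&=\bar L^{1,1}_tx^0_t+\bar L^{1,2}_tz_t,\\
u^i_t&=\breve L_tx^i_t+\bar L^{2,1}_tx^0_t+(\bar L^{2,2}_t-\breve L_t)z_t,
\quad i\in\mathbb N_n,
\end{aligned}
\end{equation}
where $z_1:=\mu_x$ and
\begin{equation}\label{eq:z}
z_{t+1}:=(A_t+D_t)z_t+B_t(\bar L^{2,1}_tx^0_t+\bar L^{2,2}_tz_t)+E_tx^0_t.
\end{equation}
It is decentralized, because $z_t$ is a function of $x^0_{1:t-1}$.

\begin{Lemma}\label{lem:squares}
Under Assumption~\ref{as:definite}, strategy~\eqref{eq:optimal} attains $J^\ast_T$, and every causal strategy $\mathbf g$ with square-integrable actions satisfies, along its own trajectory,
\begin{multline}\label{eq:identity}
J_T(\mathbf g)=J^\ast_T+\sum_{t=1}^T\E\Big[\sq{\mathbf u_t-\bar L_t\mathbf x_t}{\bar\Lambda_t}\\
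+\frac1n\sum_{i=1}^n\sq{\breve u^i_t-\breve L_t\breve x^i_t}{\breve\Lambda_t}\Big].
\end{multline}
\end{Lemma}

\begin{proof}
Substitute $x^i_t=\bar x_t+\breve x^i_t$ and $u^i_t=\bar u_t+\breve u^i_t$ in~\eqref{eq:cost}. The deviations sum to zero over $i$, so
\begin{equation}\label{eq:split}
c_t=\sq{\mathbf x_t}{\bar Q_t}+\sq{\mathbf u_t}{\bar R_t}
+\frac1n\sum_{i=1}^n\Big(\sq{\breve x^i_t}{\breve Q_t}+\sq{\breve u^i_t}{R_t}\Big).
\end{equation}
In the same variables,~\eqref{eq:leader} and~\eqref{eq:follower} read
\begin{align*}
\mathbf x_{t+1}&=\bar A_t\mathbf x_t+\bar B_t\mathbf u_t+\mathbf w_t,\\
\breve x^i_{t+1}&=A_t\breve x^i_t+B_t\breve u^i_t+\breve w^i_t,\qquad i\in\mathbb N_n.
\end{align*}
Let $(x_t,u_t,w_t)$ stand for any one of these $n+1$ systems, with its Riccati data. The noise $w_t$ has zero mean and, by causality, is independent of $(x_t,u_t)$. Hence
\[
\E\sq{\mathsf A_tx_t+\mathsf B_tu_t}{M_{t+1}}
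=\E\sq{x_{t+1}}{M_{t+1}}-\E\sq{w_t}{M_{t+1}}.
\]
Take expectations in~\eqref{eq:square} and sum over $t$. The sum telescopes to
\begin{multline*}
\sum_{t=1}^T\E\big[\sq{x_t}{\mathsf Q_t}+\sq{u_t}{\mathsf R_t}\big]
=\sum_{t=1}^T\E\sq{u_t-L_tx_t}{\Lambda_t}\\
+\E\sq{x_1}{M_1}+\sum_{t=1}^T\E\sq{w_t}{M_{t+1}},
\end{multline*}
and the last line does not depend on $\mathbf g$. Adding these $n+1$ identities with weights $1,\frac1n,\ldots,\frac1n$ gives~\eqref{eq:identity}, with some constant in the place of $J^\ast_T$.

The squares in~\eqref{eq:identity} are nonnegative, and they all vanish under~\eqref{eq:optimal}. A strategy whose actions are not square-integrable has infinite cost, by~\eqref{eq:split} and Assumption~\ref{as:definite}. The constant is therefore $J^\ast_T$, and~\eqref{eq:optimal} attains it.
\end{proof}

To state the main result, define
\[
K_t:=\begin{bmatrix}\bar L^{1,2}_t\\ \bar L^{2,2}_t-\breve L_t\end{bmatrix},
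\qquad G_t:=A_t+D_t+B_t\breve L_t,
\]
and let $S_1:=\Sigma_x$ and $S_{t+1}:=G_tS_tG_t\tp+\Sigma_w$.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:definite} and~\ref{as:iid}, for every $n\geq1$,
\begin{equation}\label{eq:gap}
J_T(\geps)-J^\ast_T=\frac Cn,\qquad
C:=\sum_{t=1}^T\Tr\big(K_t\tp\bar\Lambda_tK_tS_t\big)\geq0.
\end{equation}
If Assumption~\ref{as:fixed} also holds, then $C$ does not depend on $n$, and $\geps$ solves Problem~\ref{problem} with
\[
|J_T(\geps)-J^\ast_T|=\varepsilon(n):=C/n\in\mathcal O(1/n).
\]
\end{Theorem}

\begin{proof}
Run the network under $\geps$. The closed loop is linear, so the actions are square-integrable. Let $\zeta_t:=\bar x_t-z_t$. Averaging~\eqref{eq:strategy} over the followers gives
\begin{equation}\label{eq:average}
\bar u_t=\bar L^{2,1}_tx^0_t+\bar L^{2,2}_tz_t+\breve L_t\zeta_t,
\qquad \breve u^i_t=\breve L_t\breve x^i_t.
\end{equation}
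Thus the deviation squares in~\eqref{eq:identity} vanish. Writing $z_t=\bar x_t-\zeta_t$ in $u^0_t$ and $\bar u_t$ gives $\mathbf u_t-\bar L_t\mathbf x_t=-K_t\zeta_t$. By Lemma~\ref{lem:squares},
\begin{equation}\label{eq:loss}
J_T(\geps)-J^\ast_T=\sum_{t=1}^T\E\sq{K_t\zeta_t}{\bar\Lambda_t}.
\end{equation}
Now subtract~\eqref{eq:z} from the average of~\eqref{eq:follower} and use~\eqref{eq:average}. The state of the leader cancels, which leaves
\[
\zeta_{t+1}=G_t\zeta_t+\bar w_t,\qquad\zeta_1=\bar x_1-\mu_x.
\]
The vectors $\zeta_1,\bar w_1,\ldots,\bar w_T$ are independent and have zero mean. The first has covariance $\Sigma_x/n$ and the others have covariance $\Sigma_w/n$. Hence $\E[\zeta_t\zeta_t\tp]=S_t/n$, and~\eqref{eq:loss} becomes~\eqref{eq:gap}. Finally, $C$ is computed from the matrices in Assumption~\ref{as:fixed} by recursions in which $n$ does not appear.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
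Both examples can be checked by hand. The first compares~\eqref{eq:gap} with the intermediate formula of~\cite{BAA18}. Let $\hat{\mathbf x}_t$ be the column vector $(x^0_t,z_t)$ under $\geps$, let $\mathbf s_t$ be the value of $\mathbf x_t$ under~\eqref{eq:optimal} with the same initial states and noises, and put $\mathbf e_t:=\mathbf s_t-\hat{\mathbf x}_t$. Lemma~3 of~\cite{BAA18} gives the loss as
\begin{equation}\label{eq:old}
\sum_{t=1}^T\E\Big[\sq{\zeta_t}{Q_t+P_t+F_t+\breve L_t\tp R_t\breve L_t}
-\sq{\mathbf e_t}{\bar Q_t+\bar L_t\tp\bar R_t\bar L_t}\Big],
\end{equation}
and Theorem~1 of~\cite{BAA18} evaluates this sum by a Lyapunov equation. The derivation discards the cross moments of $\hat{\mathbf x}_t$ with $\zeta_t$ and $\mathbf e_t$. This is valid if $D^0_t=0$ for all $t$. In that case $\hat{\mathbf x}_t$ depends only on the initial state and noises of the leader, while $\zeta_t$ and $\mathbf e_t$ are zero-mean functions of those of the followers. It is not valid in general.

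\textbf{Example 1:} Take $T=2$, $d_x=d_u=1$ and
\[
B^0_t=D^0_t=Q^0_t=R^0_t=R_t=1,
\]
with all other coefficients zero. Let $x^0_1=0$, $\mu_x=0$ and $\Sigma_x=1$, and let all noises be zero. Assumptions~\ref{as:definite}--\ref{as:fixed} hold. Every action other than $u^0_1$ is best set to zero, and then
\[
J_T=\E\big[(u^0_1)^2+(u^0_1+\bar x_1)^2\big].
\]
The optimal action is $u^0_1=-\bar x_1/2$, with cost $1/(2n)$. Strategy $\geps$ takes $u^0_1=0$, with cost $1/n$. The loss is $1/(2n)$. This agrees with~\eqref{eq:gap}: the only nonzero gain is $\bar L^{1,2}_1=-1/2$, and $\bar\Lambda_1=\diag(2,1)$, so $C=1/2$. In particular, the rate $1/n$ cannot be improved for this strategy.

In~\eqref{eq:old}, the weight of $\zeta_t$ is zero. The errors are $\mathbf e_1=(0,\bar x_1)$ and $\mathbf e_2=(-\bar x_1/2,0)$, and each contributes $-1/(4n)$. The total is $-1/(2n)$, a negative loss. The missing amount is the cross term $-2\E[\mathbf e_2\tp\bar Q_2\hat{\mathbf x}_2]=1/n$. Thus Lemma~3 and Theorem~1 of~\cite{BAA18} do not hold as stated, and~\eqref{eq:gap} replaces them. The main theorem of that paper remains true, by Theorem~\ref{thm:main} above.

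The same example shows why the noise of the leader must have zero mean. If $w^0_1=1$, then $\geps$ costs $1+1/n$, whereas the constant action $u^0_1=-1/2$ costs $1/2+1/n$.

The second example shows that $P_t$ and $H_t$ must be included in Assumption~\ref{as:fixed}.

\textbf{Example 2:} Take $T=2$, $d_x=2$, $d_u=1$ and
\[
A_t=-D_t=\Sigma_x=I,\quad B_t=[1\ \ 0]\tp,\quad R_t=R^0_t=1.
\]
Let one of $P_t$ and $H_t$ equal $hh\tp$, where $h=[1\ \ n]\tp$, and let all remaining matrices be zero. Assumption~\ref{as:definite} holds. Since $\bar A_t=0$, we have $\bar L_t=0$. Moreover, $\breve L_1=-h\tp/2$ and $\bar\Lambda_1\succeq I$. By~\eqref{eq:gap}, the loss is at least $(1+n^2)/(4n)$, which is unbounded in $n$.

\section{Conclusions}\label{sec:conclusions}
The near-optimality theorem of~\cite{BAA18} was proved by one completion of squares and one covariance recursion. Under Assumptions~\ref{as:definite}--\ref{as:fixed}, the loss over a fixed horizon is a weighted variance of the error in predicting the mean-field, and it equals $C/n$ for every $n$. The argument allows time-varying matrices, non-Gaussian noise, and coupling in both directions between the leader and the followers.

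Lemma~\ref{lem:squares} holds for every causal strategy of finite cost. It may therefore be useful in future work on other predictors, such as those that receive the mean-field intermittently or infer it from the motion of the leader.

\begin{thebibliography}{99}

\bibitem{ABA18}
J.~Arabneydi, M.~M. Baharloo, and A.~G. Aghdam, ``Optimal distributed control for leader-follower networks: A scalable design,'' in \emph{Proc. 31st Canadian Conf. Electrical and Computer Engineering}, 2018. arXiv:2012.00239.

\bibitem{BAA18}
M.~M. Baharloo, J.~Arabneydi, and A.~G. Aghdam, ``Near-optimal control strategy in leader-follower networks: A case study for linear quadratic mean-field teams,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018, pp. 3288--3293. arXiv:2012.00260.

\bibitem{AM16}
J.~Arabneydi and A.~Mahajan, ``Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions,'' arXiv:1609.00056.

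\bibitem{AA19}
J.~Arabneydi and A.~G. Aghdam, ``Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation,'' arXiv:1912.03951.

\bibitem{BAA20}
M.~M. Baharloo, J.~Arabneydi, and A.~G. Aghdam, ``MinMax mean-field team approach for a leader-follower network: A saddle-point strategy,'' arXiv:2012.02838.

\bibitem{HN19}
M.~Huang and S.~L. Nguyen, ``Linear-quadratic mean field social optimization with a major player,'' arXiv:1904.03346.

\bibitem{HY21}
M.~Huang and X.~Yang, ``Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control,'' arXiv:2012.15468.

\bibitem{Astrom70}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

\bibitem{ELN13}
R.~Elliott, X.~Li, and Y.-H. Ni, ``Discrete time mean-field stochastic linear-quadratic optimal control problems,'' \emph{Automatica}, vol.~49, no.~11, pp. 3222--3233, 2013.

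\bibitem{DT18}
T.~E. Duncan and H.~Tembine, ``Linear-quadratic mean-field-type games: A direct method,'' \emph{Games}, vol.~9, no.~1, art.~7, 2018.

\bibitem{FGKM18}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. 35th Int. Conf. Machine Learning}, 2018.

\bibitem{CL26}
R.~Carmona and M.~Lauri\`ere, ``Mean field reinforcement learning: Theory and algorithms for mean field control,'' arXiv:2607.01525.

\bibitem{AfM20}
M.~Afshari and A.~Mahajan, ``Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise,'' arXiv:2004.11856.

\bibitem{AM15}
J.~Arabneydi and A.~Mahajan, ``Team-optimal solution of finite number of mean-field coupled LQG subsystems,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015, pp. 5308--5313. arXiv:2012.02052.

\end{thebibliography}
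\end{document}
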